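\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dr}{d_\rho}
\newcommand{\hdr}{\widehat{d}_\rho}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Cyl}{Cyl}

\begin{document}

\title[Rigidity and completion for the weighted angle distance]
{Short proofs of rigidity and completion for the weighted angle distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Molnar's theorem that the isometries of the weighted
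angle distance $\dr$ on strings are generated by alphabet permutations and
reversal. The proof uses no limits and no reconstruction of angles, and it
extends the theorem from $0<\rho<1$ to all $\rho>0$. We also give a short proof
of Molnar's description of the metric completion.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Can a string be recognized from its distances to shorter strings? Take
\[
aba \qquad\text{and}\qquad bab,
\]
and measure with the weighted angle distance of Molnar \cite{Molnar},
\[
\dr(S,T)=\sum_{n\ge1}\rho^n\,\theta_n(S,T),
\]
in which $\theta_n(S,T)$ is the angle between the $n$-gram count vectors of $S$
and $T$. The two strings have the same bigrams, but the letter $a$ tells them
apart. Indeed, the sums defining their distances to $a$ differ in just one term:
\[
\dr(bab,a)-\dr(aba,a)
=\rho\Bigl(\arccos\tfrac1{\sqrt5}-\arccos\tfrac2{\sqrt5}\Bigr)\neq0.
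\]
Any two distinct strings of the same length $n\ge3$ are separated in this way by
a shorter string. A length-preserving isometry is therefore determined by what it
does to letters and bigrams, and this leads quickly to the classification of
isometries in \cite{Molnar}.

\subsection*{Contributions}

We reprove the two structure theorems of \cite{Molnar} without using any result
from that paper.

\begin{itemize}
\item \textbf{Rigidity for every weight.}
Every isometry of $(\Sigma^*,\dr)$ is an alphabet permutation, possibly composed
with reversal (Theorem~\ref{thm:isometries}). This is
\cite[Theorem~7.24]{Molnar} when $0<\rho<1$; our proof holds for all $\rho>0$. It
rests on one triangle, the one-term comparison illustrated above, and a counting
identity.

\item \textbf{The completion as a closure.}
For $0<\rho<1$, completing $(\Sigma^*,\dr)$ adds exactly the shift-invariant
probability measures (Theorem~\ref{thm:completion}). This is
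\cite[Theorem~7.18]{Molnar}. We obtain it by taking a closure in a product of
compact sets, which also shows that the completion is compact.
\end{itemize}

\subsection*{Organization}

Section~\ref{sec:prelim} gives the definitions and three elementary formulas.
Section~\ref{sec:related} identifies the ideas we borrow and the steps we remove.
Section~\ref{sec:isometries} classifies the isometries,
Section~\ref{sec:topology} describes the completion, and
Section~\ref{sec:conclusion} comments on other weights.

\section{Preliminaries and Definitions}\label{sec:prelim}

Our notation follows \cite{Molnar}. Let $\Sigma$ be a finite nonempty alphabet,
$\Sigma^*$ the set of strings over it, $\epsilon$ the empty string, and $\abs S$
the length of $S$. For nonempty $W$, let $c(S,W)$ count the occurrences of $W$ as
a contiguous block of $S$, with overlaps allowed. For $n\ge1$, the
\emph{$n$-gram count vector} of $S$ is
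\[
[S]_n\coloneqq\bigl(c(S,W)\bigr)_{W\in\Sigma^n}\in\bbR^{\Sigma^n}.
\]
Its entries sum to $\abs S-n+1$ if $n\le\abs S$, and it vanishes otherwise.

\begin{definition}
For nonzero vectors $u,v$ with nonnegative entries, let
$\theta(u,v)\in[0,\pi/2]$ be the Euclidean angle between them. Put
$\theta(0,0)=0$, and $\theta(u,0)=\theta(0,u)=\pi/2$ for $u\ne0$. For $\rho>0$,
the \emph{weighted angle distance} is
\[
\dr(S,T)\coloneqq\sum_{n\ge1}\rho^n\,\theta_n(S,T),
\qquad \theta_n(S,T)\coloneqq\theta([S]_n,[T]_n).
\]
An \emph{isometry} is a bijection of $\Sigma^*$ that preserves $\dr$.
\end{definition}

Permuting the alphabet and reversing strings are isometries, since each merely
permutes the coordinates of every $\bbR^{\Sigma^n}$.

We record the three formulas. First, for any strings $S$ and $W$,
\begin{equation}\label{eq:high}
\theta_n(S,W)=
\begin{cases}
\pi/2 & \text{if } \abs W<n\le\abs S,\\
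0 & \text{if } n>\max(\abs S,\abs W).
\end{cases}
\end{equation}
So the terms of $\dr(S,W)$ with $n>\abs W$ depend only on $\abs S$. Second, if
$\abs W=n\ge1$ then $[W]_n$ is a standard basis vector, whence
\begin{equation}\label{eq:cos}
\cos\theta_n(S,W)=\frac{c(S,W)}{\norm{[S]_n}}
\qquad(1\le\abs W=n\le\abs S),
\end{equation}
with $\norm\cdot$ the Euclidean norm. Third, an occurrence of a nonempty string
$W$ in $S$ is preceded by a letter unless it begins $S$, and followed by a letter
unless it ends $S$. Hence
\begin{equation}\label{eq:boundary}
\begin{aligned}
c(S,W)-\sum_{a\in\Sigma}c(S,aW)&=\mathbf 1[W\text{ is a prefix of }S],\\
c(S,W)-\sum_{a\in\Sigma}c(S,Wa)&=\mathbf 1[W\text{ is a suffix of }S].
\end{aligned}
\end{equation}

\section{Related Work}\label{sec:related}

The only earlier proofs of the two theorems that we know are those of
\cite{Molnar}. Our arguments also draw on combinatorics on words and on the
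construction of normal sequences.

\subsection{Isometries of string metrics}

Permutations and reversal also generate the symmetries of the Levenshtein
distance; see Ruth and Lladser \cite{RuthLladser} for strings of bounded length.
For $\dr$, Molnar shows that an isometry fixes $\epsilon$, normalizes it on
letters and bigrams with the help of three-letter test strings, and inducts on
length. We keep this outline and replace the arguments that support it.

In \cite[Lemma~7.21]{Molnar}, the empty string is singled out by the accumulation
points of its set of distances. We use the triangle $\epsilon,X,XX$ instead.
Next, \cite[Proposition~7.6 and Lemma~7.23]{Molnar} use \eqref{eq:high} and
\eqref{eq:cos} to reconstruct every $\theta_n(S,T)$ recursively from $\dr$, and
deduce that isometries preserve these angles. We need neither the reconstruction
nor the invariance: subtracting two distances is enough.

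\subsection{Recovering a string from its counts}

The final induction in \cite{Molnar} recovers a string of length $N+1$ from its
two $N$-grams. That step needs a further argument for alternating strings, as
$aba$ and $bab$ show. We use \eqref{eq:boundary}, which treats all strings alike.
This way of finding prefixes and suffixes is known from the theory of $k$-abelian
equivalence, and our Lemma~\ref{lem:string} is a special case of a result of
Karhum\"aki, Saarela and Zamboni \cite[Lemmas~2.3 and~2.4]{KSZ}; see also
\cite{PinaUzcategui}. We include its proof.

\subsection{Approximating invariant measures}

The density of periodic measures among shift-invariant measures is classical
\cite{Parthasarathy}. In \cite[Lemma~7.17]{Molnar}, an approximating string is
built by decomposing a flow on a de Bruijn graph into cycles, making the weights
rational, and following an Eulerian circuit. The last step needs a connected
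graph, so a measure such as $\frac12(\delta_{aaa\cdots}+\delta_{bbb\cdots})$
requires an extra perturbation.

We use instead the Champernowne-type concatenation of Madritsch and Mance
\cite[Section~3]{MadritschMance}. They bound its block frequencies from both
sides; we need only their lower bound, which we reprove in one line. In the other
direction, the invariance of limiting frequencies is the usual
Krylov--Bogolyubov argument, as in \cite[Lemma~7.16]{Molnar}.

\section{Isometries}\label{sec:isometries}

Let $\rho>0$ be arbitrary. The classification follows from three short lemmas.

\begin{lemma}\label{lem:length}
Every isometry $\phi$ preserves length.
\end{lemma}

\begin{proof}
By \eqref{eq:high}, we have
$\dr(S,\epsilon)=\frac\pi2\sum_{n=1}^{\abs S}\rho^n$, which is strictly
increasing in $\abs S$. So it suffices to show that $X\coloneqq\phi(\epsilon)$ is
empty. No angle exceeds $\pi/2$, so
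$\dr(S,T)\le\max\bigl(\dr(S,\epsilon),\dr(T,\epsilon)\bigr)$ for all $S,T$.
Applying the bijection $\phi$ gives
\[
\dr(S,T)\le\max\bigl(\dr(S,X),\dr(T,X)\bigr)
\qquad\text{for all }S,T\in\Sigma^*.
\]
If $X\neq\epsilon$, this fails for $S=\epsilon$ and $T=XX$. Indeed,
$\dr(\epsilon,X)<\dr(\epsilon,XX)$ because $X$ is shorter than $XX$, and
$\dr(XX,X)<\dr(\epsilon,XX)$ because $\theta_1(XX,X)=0$.
\end{proof}

\begin{lemma}\label{lem:counts}
Let $\abs S=\abs T$, and suppose $\dr(S,W)=\dr(T,W)$ whenever $\abs W\le m$. Then
$[S]_k=[T]_k$ for all $k\le m$.
\end{lemma}

\begin{proof}
Otherwise, let $k\le m$ be least with $[S]_k\ne[T]_k$. Then $k\le\abs S$, and the
two vectors have the same positive sum, so they are not proportional. Their unit
vectors thus differ at some $W\in\Sigma^k$, and $\theta_k(S,W)\ne\theta_k(T,W)$
by \eqref{eq:cos}. But $\theta_n(S,W)=\theta_n(T,W)$ for $n<k$ by minimality, and
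for $n>k$ by \eqref{eq:high}. Hence $\dr(S,W)\ne\dr(T,W)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:string}
Let $\abs S=\abs T=n\ge3$, and suppose $[S]_k=[T]_k$ for all $k<n$. Then $S=T$.
\end{lemma}

\begin{proof}
By \eqref{eq:boundary}, the strings have the same prefix and the same suffix of
length $n-2$. These cover every position, except the middle one when $n=3$. The
letter there is determined by $[S]_1=[T]_1$.
\end{proof}

\begin{theorem}\label{thm:isometries}
For every $\rho>0$, the isometries of $(\Sigma^*,\dr)$ are exactly the alphabet
permutations and their compositions with reversal.
\end{theorem}

\begin{proof}
Let $\phi$ be an isometry. It preserves length by Lemma~\ref{lem:length}, so
after composing with an alphabet permutation we may assume that it fixes every
letter. Note that $\dr(\phi(S),W)=\dr(S,W)$ whenever $\phi$ fixes $W$. By
Lemma~\ref{lem:counts} with $m=1$, each $\phi(S)$ is a rearrangement of $S$. In
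particular $\phi$ fixes each bigram $xx$, and for each pair $\{x,y\}$ of distinct
letters it either fixes or swaps the bigrams $xy$ and $yx$.

We claim that $\phi$ treats all pairs alike. The sums $\dr(S,xy)$ and $\dr(S,yx)$
can differ only at $n=2$. By \eqref{eq:cos}, a string $S$ of length three is
therefore strictly closer to $xy$ than to $yx$ if and only if $c(S,xy)>c(S,yx)$.
Suppose that $x,y,z$ are distinct, and that $\phi$ fixes $xy,yx$ but swaps
$yz,zy$. The string $xyz$ is closer to $xy$ than to $yx$, and closer to $yz$ than
to $zy$. So $\phi(xyz)$ contains both $xy$ and $zy$, which is impossible since it
has only one $y$. Thus overlapping pairs are treated alike. Disjoint pairs
$\{x,y\}$ and $\{z,w\}$ both overlap $\{y,z\}$, and the claim follows.

Composing with reversal if necessary, we may now assume that $\phi$ fixes all
strings of length at most two. If $\abs S=n\ge3$ and $\phi$ fixes all shorter
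strings, then $[\phi(S)]_k=[S]_k$ for all $k<n$ by Lemma~\ref{lem:counts}, and
$\phi(S)=S$ by Lemma~\ref{lem:string}. By induction, $\phi$ is the identity.
\end{proof}

\section{Topology}\label{sec:topology}

In this section $0<\rho<1$. Let $\tau$ be the left shift on $\Sigma^{\bbN}$, let
$\cM$ be the set of $\tau$-invariant Borel probability measures, and let
$\Cyl(W)$ be the set of sequences beginning with $W$.

\begin{definition}
For $S\in\Sigma^*$, $\mu\in\cM$ and nonempty $W\in\Sigma^*$, put
\[
p^S(W)\coloneqq\frac{c(S,W)}{\abs S-\abs W+1},
\qquad
p^\mu(W)\coloneqq\mu(\Cyl(W)),
\]
with $p^S(W)\coloneqq0$ if $\abs W>\abs S$. For $X,Y\in\Sigma^*\sqcup\cM$, write
$p^X_n$ for the restriction of $p^X$ to $\Sigma^n$, and set
\[
\hdr(X,Y)\coloneqq\sum_{n\ge1}\rho^n\,\theta(p_n^X,p_n^Y).
\]
\end{definition}

Angles are unchanged by positive rescaling. So $\hdr$ is the extended distance of
\cite[Definition~7.12]{Molnar}, and it agrees with $\dr$ on strings.

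We use Kolmogorov's extension theorem in the following form
\cite[Section~I.1]{Shields}. Suppose that a function $p$ on nonempty strings
restricts to a probability vector on each $\Sigma^n$ and satisfies
$p(W)=\sum_ap(Wa)$. Then exactly one Borel probability measure $\mu$ on
$\Sigma^{\bbN}$ has $\mu(\Cyl(W))=p(W)$ for all $W$. If also $p(W)=\sum_ap(aW)$,
then uniqueness gives $\mu\circ\tau^{-1}=\mu$, so $\mu\in\cM$.

\begin{theorem}\label{thm:completion}
For $0<\rho<1$, the function $\hdr$ is a metric on $\Sigma^*\sqcup\cM$ extending
$\dr$. The resulting space is compact and contains $\Sigma^*$ as a dense subset.
It is therefore the completion of $(\Sigma^*,\dr)$.
\end{theorem}

\begin{proof}
Let $K_n\subset\bbR^{\Sigma^n}$ consist of the probability vectors and $0$.
Radial projection embeds the probability vectors in the unit sphere, where
$\theta$ is the great-circle distance, and $0$ lies at distance $\pi/2$ from all
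of them. So $\theta$ is a metric on $K_n$ inducing its usual compact topology,
and $\sum_n\rho^n\theta(p_n,q_n)$ metrizes the compact product
$K\coloneqq\prod_{n\ge1}K_n$.

The map $X\mapsto(p_n^X)_{n\ge1}$ from $\Sigma^*\sqcup\cM$ to $K$ is injective.
Indeed, $p^\epsilon=0$; for any other string $S$, the last nonzero $p^S_n$ is the
point mass at $S$; and for a measure $\mu$, the vectors $p^\mu_n$ are all nonzero
and determine $\mu$. Thus $\hdr$ is a metric, and we may regard
$\Sigma^*\sqcup\cM$ as a subspace of $K$. It remains to show that this subspace
is the closure of $\Sigma^*$.

Suppose that strings $S_j$ converge to $p\in K\setminus\Sigma^*$. No string
occurs infinitely often among them, so $\abs{S_j}\to\infty$. Hence each $p_n$ is
a probability vector and $p(W)=\lim_jc(S_j,W)/\abs{S_j}$. Dividing
\eqref{eq:boundary} by $\abs{S_j}$ and letting $j\to\infty$ gives
$p(W)=\sum_ap(aW)=\sum_ap(Wa)$. So $p\in\cM$.

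Conversely, let $\mu\in\cM$. Given $N\ge1$, put $M\coloneqq N\abs\Sigma^N$, and
form $S_N$ by concatenating, in any order, $\lceil Mp^\mu(V)\rceil$ copies of each
$V\in\Sigma^N$. Then $N\le\abs{S_N}\le N(M+\abs\Sigma^N)=M(N+1)$. For
$W\in\Sigma^n$ with $n\le N$, counting only the occurrences inside these copies
gives
\[
p^{S_N}(W)\ \ge\ \frac{M}{\abs{S_N}}\sum_{V\in\Sigma^N}p^\mu(V)\,c(V,W)
\ \ge\ \frac{N-n+1}{N+1}\,p^\mu(W),
\]
since the sum equals $\sum_{i=0}^{N-n}\mu(\tau^{-i}\Cyl(W))=(N-n+1)p^\mu(W)$.
Let $p\in K$ be a subsequential limit of $(S_N)$. Then $p_n\ge p_n^\mu$ entrywise
for each $n$. The entries of $p_n$ sum to at most $1$ and those of $p_n^\mu$ sum
to $1$, so $p=p^\mu$. Hence $\mu$ lies in the closure of $\Sigma^*$.
\end{proof}

\begin{remark}
The topology of $K$ does not involve $\rho$. By compactness, the metrics $\hdr$
with $0<\rho<1$ are uniformly equivalent, which recovers
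\cite[Theorem~7.19 and Corollary~7.20]{Molnar}.
\end{remark}

The classical recurrence argument for compact metric spaces now shows that, in
this range of $\rho$, Theorem~\ref{thm:isometries} holds without assuming that
isometries are bijective.

\begin{corollary}
For $0<\rho<1$, every map $\phi:\Sigma^*\to\Sigma^*$ preserving $\dr$ is a
bijection.
\end{corollary}

\begin{proof}
Injectivity is clear. Fix $S$. If $T\ne S$, then $\theta_n(S,T)=\pi/2$ for
$n=\abs S$ when $\abs T\le\abs S$, and for $n=\abs S+1$ otherwise. So
$\dr(S,T)\ge\delta\coloneqq\frac\pi2\rho^{\abs S+1}$. By compactness of $K$,
there are $i<j$ with
$\dr(S,\phi^{j-i}(S))=\dr(\phi^i(S),\phi^j(S))<\delta$. Thus $S=\phi^{j-i}(S)$
lies in the image of $\phi$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both theorems draw on the identity \eqref{eq:boundary}. For a fixed string, its
right-hand side locates the two ends, which gives rigidity. For long strings, its
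right-hand side is negligible, which gives shift invariance.

Neither proof uses the geometric form of the weights.
Theorem~\ref{thm:isometries} holds with the same proof for $\sum_nw_n\theta_n$
whenever all $w_n>0$, and so does Theorem~\ref{thm:completion} if in addition
$\sum_nw_n<\infty$. Within these classes, the alternative weighting schemes
suggested in \cite[Section~6]{Molnar} change neither the isometry group nor the
points of the completion.

\end{document}
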